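\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lP}{\underline{P}}
\newcommand{\uP}{\overline{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\core}{\operatorname{core}}

\title[Jeffrey's Theorem for Convex Lower Probabilities]{Jeffrey's Theorem for Convex Lower Probabilities: Exact Updates and Optimal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an exact formula for the update of a convex lower probability by Jeffrey's rule, and by the dynamic imprecise probability kinematics of Caprio and Gong. We also characterize when their generalized Bayes bound is attained, which settles their conjecture on the role of convexity. We then determine how well the update can be bounded efficiently. Let $R$ be the largest ratio between the upper and the lower prior probability of a cell of the partition. In polynomial time, the lower posterior can be found within a factor $\ln R+7$, and the upper posterior within a factor $(1+o(1))R/\ln R$. Both factors are asymptotically optimal: beating $R\ln R/(R-1)$ and $(R-1)/\ln R$, respectively, takes exponentially many evaluations of the prior. Finally, even for belief functions, it is NP-hard to tell dilation from sure loss.
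\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Evidence does not always reveal which of several alternatives is true. Often it only indicates how probable each of them is. Jeffrey's rule \cite{dz,jeffrey} tells an agent with a single prior how to use evidence of this kind. This paper asks what the rule yields when the agent starts from a lower probability, and how much of the answer can be computed.

\subsection{Ambiguity and Bayes' rule}
For crisp evidence the answer is classical. Suppose that the lower probability $\lP$ is convex (or $2$-monotone), as is the case for belief functions, $\epsilon$-contaminations and total variation neighborhoods. Conditioning every prior that dominates $\lP$ on an event $E$ gives the lower envelope
\begin{equation}\label{bayes}
\lP^B(A\mid E)=\frac{\lP(A\cap E)}{\lP(A\cap E)+\uP(A^c\cap E)},
\end{equation}
see \cite{fh,jaffray,walley}. Wasserman and Kadane \cite{wk} prove the corresponding Bayes' theorem for a general likelihood, in which two Choquet integrals give the posterior. These formulas are a main reason for working with convex models.

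\subsection{Ambiguity and probability kinematics}
Suppose instead that the evidence attaches probabilities $q_1,\dots,q_m$ to the cells $E_1,\dots,E_m$ of a partition. Jeffrey's rule turns a prior $P$ into $\sum_jq_jP(\cdot\mid E_j)$. It multiplies $P$ on $E_j$ by $q_j/P(E_j)$. As this factor changes from one prior to another, the theorem of Wasserman and Kadane does not apply.

Caprio and Gong \cite{cg} base their dynamic imprecise probability kinematics (DIPK) on this update. They bound the lower posterior by treating each cell separately, and they use the bound to detect contraction and sure loss. Pointing to \cite{wk}, they conjecture that convexity, perhaps with further conditions, makes the bound exact. Behind the conjecture lies a broader question: does Jeffrey's rule admit a theorem like that of Wasserman and Kadane? We answer in three steps.
\begin{itemize}
\item[(1)] There is an exact formula (Theorem \ref{exact}). It agrees with the bound of \cite{cg} only under additivity conditions, which we identify (Theorem \ref{equality}).
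\item[(2)] The formula has exponentially many terms, but it can be approximated efficiently. Let $R=\max_j\uP(E_j)/\lP(E_j)$. A Choquet integral gives the lower and upper posteriors within a factor $R$. We reduce this to $\ln R+7$ for the lower posterior, and to $(1+o(1))R/\ln R$ for the upper one (Theorem \ref{algo}).
\item[(3)] Both factors are asymptotically optimal among all procedures that read subexponentially many values of $\lP$ (Theorem \ref{barrier}). No complexity assumption is needed for this.
\end{itemize}
Items (2) and (3) together are our main result.

\subsection{Structure of the paper}
Section \ref{literature} reviews earlier work, and Section \ref{setting} fixes the setting. Section \ref{formula} contains the exact formula, and Section \ref{bounds} the optimal bounds. Section \ref{behavior} concerns dilation and sure loss. Two examples follow in Section \ref{examples}, and open questions in Section \ref{conclusion}. All proofs are in Appendix \ref{proofs}.

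\section{Related literature}\label{literature}

The closest work is \cite{cg}, whose sections we cite from the extended version. The long-run behavior of DIPK and of other credal updates is studied in \cite{ccm,cm}. In \cite{cshl}, the theorem of \cite{wk} is extended to sets of likelihoods. There the likelihood and the prior vary independently, whereas Jeffrey's rule ties one to the other. To our knowledge, neither an exact formula nor the optimal approximation factors were known for the Jeffrey update of a convex lower probability.

Other extensions of Jeffrey's rule address different problems. Miranda and Van Camp \cite{mvc} work with marginal extension. It lets the conditional probabilities on different cells vary independently, and so leads to cell-by-cell expressions such as \eqref{cgbound} below. \v{S}kulj \cite{skulj} studies neighborhoods that are closed under Jeffrey's rule. Soft evidence in credal networks is treated in \cite{rocha}. Marchetti and Antonucci \cite{ma} consider a precise Bayesian network with several pieces of set-valued evidence, and prove NP-hardness by way of credal polytrees. Our lower bounds involve a single precise piece of evidence, and a prior for which Bayesian updating is easy.

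Our objective is a sum of ratios, a type of problem that is hard in general \cite{fj}. We borrow several tools from combinatorial optimization. The level-set step in Theorem \ref{exact} is the classical treatment of separable convex problems on base polytopes \cite{bach,fujishige}. Lemma \ref{exchange} is a polyhedral form of the multiple exchange property of matroids; see \cite{gm} and \cite[Proposition 6]{lason}. Our procedures are local searches guided by a potential other than the objective \cite{fw}. The logarithmic part of our potential for the lower posterior is modeled on the analysis of set cover by Gupta, Lee and Li \cite{gll}. The new difficulty is that the cells compete for numerator and denominator mass at the same time, and the objective is concave in the former but convex in the latter. The proof of Theorem \ref{barrier} hides a set inside a symmetric set function, a method that goes back to \cite{nw}; see also \cite{vondrak}.

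\section{Working with convex lower probabilities}\label{setting}

\subsection{Concepts}
Let $(\Omega,\mathcal F)$ be any measurable space. Throughout, $\lP:\mathcal F\to[0,1]$ satisfies $\lP(\emptyset)=0$, $\lP(\Omega)=1$, and is \emph{convex}, that is,
$$\lP(C\cup D)+\lP(C\cap D)\geq\lP(C)+\lP(D),\qquad C,D\in\mathcal F.$$
We assume that $\lP(C_n)\to1$ whenever $C_n\uparrow\Omega$, which is automatic if $\Omega$ is finite. The upper probability is $\uP(C)=1-\lP(C^c)$, and $\core(\lP)$ is the set of probability measures that dominate $\lP$.

Write $[m]=\{1,\dots,m\}$. Fix a measurable partition $\cE=\{E_1,\dots,E_m\}$ with $p_j:=\lP(E_j)>0$, and put $E_S=\bigcup_{j\in S}E_j$. We call
$$R:=\max_j\frac{\uP(E_j)}{\lP(E_j)}$$
the \emph{ambiguity ratio}. It equals $1$ exactly when all priors agree on the cells.

\subsection{The update}
Fix a probability vector $q$ and a coefficient $\beta\in[0,1)$. The update of a prior $P$ in \cite{cg} is Jeffrey's rule with cell probabilities $\beta P(E_j)+(1-\beta)q_j$, where $q$ is an empirical distribution. For an event $A$, it reads
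\begin{equation}\label{dpk}
P_\cE(A)=\beta P(A)+(1-\beta)J(P),\qquad J(P):=\sum_{j=1}^mq_jP(A\mid E_j).
\end{equation}
The case $\beta=0$ is Jeffrey's rule with evidence $q$. The \emph{lower} and \emph{upper posteriors} are
$$\lP_\cE(A):=\inf_{P\in\core(\lP)}P_\cE(A),\qquad \uP_\cE(A):=\sup_{P\in\core(\lP)}P_\cE(A)=1-\lP_\cE(A^c).$$

\begin{remark}
Update \eqref{dpk} leaves each $P(\cdot\mid E_j)$ unchanged. Hence $t$ successive updates of a prior on the same partition amount to a single one, with $\beta=\beta_1\cdots\beta_t$ and with $q$ a mixture of the $t$ evidence vectors. Our results therefore cover such sequences too.
\end{remark}

\begin{remark}\label{extreme}
The recipe in \cite[Section 6]{cg} updates only the extreme points of the core. Since \eqref{dpk} is not affine in $P$, the convex hull of those updates can miss the update of a prior that the agent deems plausible (Section \ref{contam}). For this reason we update the whole core. On finite spaces, Theorems \ref{equality} and \ref{barrier} hold under either reading, as their proofs show.
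\end{remark}

\section{Computing $\lP_\cE$ exactly}\label{formula}

Fix $A\in\mathcal F$. For $S\subset[m]$, put
$$u(S):=\lP(A\cap E_S),\qquad v(S):=\uP(A^c\cap E_S),$$
and write $u_j=u(\{j\})$, $v_j=v(\{j\})$. For a permutation $\sigma$ of $[m]$, let $a^\sigma$ be the \emph{marginal vector} of $u$ along $\sigma$,
$$a^\sigma_{\sigma(i)}:=u(\{\sigma(1),\dots,\sigma(i)\})-u(\{\sigma(1),\dots,\sigma(i-1)\}).$$

\begin{theorem}\label{exact}
For every $A\in\mathcal F$,
$$\lP_\cE(A)=\beta\lP(A)+(1-\beta)\min_\sigma\int_0^\infty\max_{S\subset[m]}\Bigg\{\sum_{j\in S}\bigg(\sqrt{\frac{q_ja_j^\sigma}{\lambda}}-a_j^\sigma\bigg)-\uP(A^c\cap E_S)\Bigg\}\,d\lambda .$$
\end{theorem}

When $\beta=0$ and $q$ is concentrated on one cell, this reduces to \eqref{bayes}. In general, the permutation concentrates the mass of $A$ on a few cells, while the integral spreads the mass of $A^c$ over the cells where it lowers the posterior most.

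The bound in \cite[Section 7]{cg} is
\begin{equation}\label{cgbound}
\lP_\cE(A)\geq L(A):=\sum_{j=1}^m\lP^B(A\mid E_j)\big[\beta p_j+(1-\beta)q_j\big].
\end{equation}
We can now say when it is attained. The case of the upper bound is analogous, and we do not state it separately.

\begin{theorem}\label{equality}
Suppose that every $q_j$ is positive, and that each nonempty set among the $A\cap E_j$ and $A^c\cap E_j$ has positive lower probability. Let $M$ be the set of indices $j$ such that $E_j$ meets both $A$ and $A^c$.
\begin{itemize}
\item[(a)] If $\beta=0$, equality holds in \eqref{cgbound} if and only if $u(M)=\sum_{j\in M}u_j$ and $v(M)=\sum_{j\in M}v_j$.
\item[(b)] If $\beta>0$, equality holds if and only if, in addition, $\lP(A)=\sum_{j=1}^mu_j$ and $u_j+v_j=p_j$ for all $j\in M$.
\end{itemize}
Moreover, if $\beta>0$, equality holds for all events if and only if $R=1$.
\end{theorem}

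So convexity alone does not give the conjectured equality. When $\beta>0$, the further condition needed for all events is that there be no ambiguity at all about the partition.

\section{Optimal procedures to bound upper and lower probabilities}\label{bounds}

We now ask what can be achieved with limited effort. A procedure receives rational $q$ and $\beta$, and may \emph{evaluate} $\lP$ at any event in the algebra generated by $A$ and $\cE$. These values are rational, and a common denominator $Z$ is part of the input. Polynomial time means polynomial in $m$ and in the bit length of the input. The procedure \emph{brackets} a number \emph{within a factor} $\rho$ if it returns an interval $[\gamma,\rho\gamma]$ containing that number.

There is a simple benchmark. The Choquet integral
\begin{equation}\label{choquet}
I:=\min_{P\in\core(\lP)}\sum_j\frac{q_j}{\uP(E_j)}\,P(A\cap E_j)
\end{equation}
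needs $O(m)$ evaluations. We have $I\leq\min_PJ(P)$, and any minimizer $P_0$ in \eqref{choquet} satisfies $J(P_0)\leq RI$. This brackets $\lP_\cE(A)$ within a factor $R$, and the same argument applies to $\uP_\cE(A)$. One can do much better.

\begin{theorem}\label{algo}
There are deterministic polynomial-time procedures which, for every convex $\lP$,
\begin{itemize}
\item[(a)] bracket $\lP_\cE(A)$ within a factor $\ln R+7$;
\item[(b)] bracket $\uP_\cE(A)$ within a factor $(1+o(1))R/\ln R$, where $o(1)$ depends only on $R$ and vanishes as $R\to\infty$;
\item[(c)] bracket the lower prevision $\inf_{P\in\core(\lP)}\sum_jq_j\mathbb E_P(f\mid E_j)$ within a factor $9(1+\ln R)$, for any gamble $f\geq0$ with finitely many rational values.
\end{itemize}
In \emph{(c)}, the values of $f$ are part of the input, and $\lP$ is evaluated on the algebra generated by $f$ and $\cE$.
\end{theorem}

These factors depend neither on the number of cells nor on how small the posterior is. The next theorem shows that they cannot be improved substantially.

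\begin{theorem}\label{barrier}
For every $R>1$ and $\eta>0$ there is $c>0$ such that the following holds for all large $m$ and all $\beta\in[0,1)$. Consider convex priors with ambiguity ratio at most $R$ on a space of $2m$ points, partitioned into $m$ pairs, and let $q$ be uniform. No procedure that makes at most $2^{cm}$ evaluations can, for all such priors,
\begin{itemize}
\item[(a)] bracket $\lP_\cE(A)$ within a factor $\dfrac{R\ln R}{R-1}-\eta$, or
\item[(b)] bracket $\uP_\cE(A)$ within a factor $\dfrac{R-1}{\ln R}-\eta$.
\end{itemize}
This remains true for randomized procedures with unlimited computing time that need only succeed with probability $2/3$.
\end{theorem}

The best factor for the lower posterior thus lies between $\ln R$ and $\ln R+7$, and the best factor for the upper posterior is asymptotic to $R/\ln R$. The asymmetry is consistent with conjugacy, because relative accuracy for a small number is not the same as relative accuracy for its complement.

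Both thresholds in Theorem \ref{barrier} exceed $1$ for every $R>1$, and a Choquet integral on $2m$ points uses at most $2m$ evaluations. So, however slight the ambiguity, no formula made of polynomially many Choquet integrals gives the Jeffrey posterior of every convex prior. Theorem \ref{exact} uses $2^{m+1}$ evaluations, which is optimal up to the constant in the exponent.

\begin{remark}\label{rare}
For rare events the threshold in Theorem \ref{barrier}(b) is exact at every $R$. If $\uP(A\cap E_j)\leq Kp_j$ for all $j$, the proof of Theorem \ref{algo}(b) gives the factor $(1+\eta)(R-1)/\ln\frac{R+K}{1+K}$ for any fixed $\eta>0$. This tends to $(R-1)/\ln R$ as $K,\eta\to0$, and the priors used for Theorem \ref{barrier}(b) have $K\to0$.
\end{remark}

\section{Behavior of updated belief functions}\label{behavior}

One may hope that the difficulty disappears when the prior is listed explicitly. A belief function on a finite space is given by focal sets and their masses. Its core consists of all ways of distributing each mass within its focal set. Following \cite[Section 8]{cg}, which builds on \cite{gong}, the update \emph{strictly dilates} $A$ if $\lP_\cE(A)<\lP(A)$ and $\uP_\cE(A)>\uP(A)$. It exhibits \emph{sure loss} if $\lP_\cE(A)>\uP(A)$ or $\uP_\cE(A)<\lP(A)$.

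\begin{theorem}\label{np}
Fix a rational $\beta\in[0,1)$. Let the prior be a belief function given by its list of focal sets and masses, and let $q$ be uniform.
\begin{itemize}
\item[(a)] There is a constant $C$ such that, for all large $R$, no polynomial-time procedure brackets $\lP_\cE(A)$ within a factor $\ln R-C\ln\ln R$ for all such priors with ambiguity ratio at most $R$, unless $\mathrm P=\mathrm{NP}$.
\item[(b)] It is NP-hard to distinguish strict dilation from sure loss, even when $\lP(A)=\uP(A)$.
\end{itemize}
\end{theorem}

\section{Two examples}\label{examples}

\subsection{A contaminated prior}\label{contam}
Let $\Omega=\{1,2\}\times\{0,1\}$, $E_j=\{j\}\times\{0,1\}$ and $A=\{1,2\}\times\{1\}$. Let $\lP$ be the $\frac12$-contamination of the uniform distribution, and take $q=(\frac12,\frac12)$ and $\beta=0$. Then $a^\sigma=(\frac18,\frac18)$, $v_1=v_2=\frac58$ and $v(\{1,2\})=\frac34$. Theorem \ref{exact} gives
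$$\lP_\cE(A)=\int_0^{1/4}\Big(\frac1{2\sqrt\lambda}-1\Big)d\lambda=\frac14 .$$
This value is attained by splitting the contamination evenly between the two points of $A^c$. Bound \eqref{cgbound} equals $\frac16$, while updating only the extreme points gives $\frac13$.

\subsection{The soccer example revisited}
In \cite[Section 9.2]{cg} the cells are $\{W,D\}$ and $\{L\}$, with $q_1=178/257$ and $\beta\approx0.4147$. The prior is convex, with $\lP(\{W\})=0.27$, $\uP(\{D\})=0.52$ and $p_1=0.69$. For $A=\{W\}$, Theorem \ref{exact} gives
$$\lP_\cE(A)=0.27\beta+(1-\beta)\,q_1\,\frac{0.27}{0.79}\approx0.2505 .$$
Bound \eqref{cgbound} is about $0.2363$. Theorem \ref{equality} predicts the gap, since $0.79\neq0.69$. The geometric expression proposed as a sharper lower bound in \cite[Section 7.1]{cg} replaces $0.27/0.79$ by $0.27/0.69$ in \eqref{cgbound}. It is about $0.2706$ here, so it is not a lower bound in general.

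\section{Conclusion}\label{conclusion}

Convexity yields an exact theorem for Jeffrey's rule, as it does for Bayes' rule, but the theorem is necessarily of exponential size. What can be computed efficiently is governed by the ambiguity ratio: the optimal factors are asymptotically $\ln R$ for lower posteriors and $R/\ln R$ for upper ones.

Two questions remain. Apart from Remark \ref{rare}, we have not determined the optimal factors at a fixed $R$, and the thresholds of Theorem \ref{barrier} are natural candidates. We also do not know whether the same factors can be achieved over several updates during which the partition is refined.

\appendix
\section{Proofs}\label{proofs}

For $x\in\mathbb R^V$, with $V$ finite, write $x(S)=\sum_{i\in S}x_i$. The \emph{base polytope} of a submodular function $F$ on $V$ with $F(\emptyset)=0$ is
$$B(F)=\{x:\ x(S)\leq F(S)\text{ for all }S\subset V,\ x(V)=F(V)\}.$$
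We use two groups of standard facts; see \cite[Chapter II]{fujishige} and \cite[Chapter 14]{frank}.
\begin{itemize}
\item[(B1)] The vertices of $B(F)$ are the marginal vectors of $F$, and
$$\max_{x\in B(F)}w\cdot x=\int_0^\infty F(\{i:w_i>\lambda\})\,d\lambda\qquad\text{for }w\geq0.$$
Translates, positive multiples, negatives, products and Minkowski sums of base polytopes are base polytopes.
\item[(B2)] Let $x^-\leq x^+$. If $B(F)$ has a point $\geq x^-$ and a point $\leq x^+$, then $B(F)\cap[x^-,x^+]$ is nonempty, and it is the base polytope of the submodular function
$$S\mapsto\min_{T\subset V}\{F(T)+x^+(S\setminus T)-x^-(T\setminus S)\}.$$
\end{itemize}

For every finite chain of events, some finitely additive probability dominating $\lP$ agrees with $\lP$ on the chain \cite{delbaen,mm}. Our continuity assumption makes it countably additive. By (B1), the restriction of $\core(\lP)$ to a finite algebra is therefore the whole base polytope $\cC$ of $\uP$ on the atoms of that algebra. Its vertices are the marginal vectors of $\uP$, or equivalently of $\lP$.

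For the algebra generated by $A$ and $\cE$, we write the elements of $\cC$ as $P=(a,b)$, with $a_j=P(A\cap E_j)$ and $b_j=P(A^c\cap E_j)$. An empty atom is kept as a coordinate equal to $0$. Thus $J(a,b)=\sum_jq_ja_j/(a_j+b_j)$. Let $\cA$ be the convex hull of the vectors $a^\sigma$, and let $\cB=B(v)$. Both are base polytopes.

\begin{lemma}\label{decouple}
We have $\cA\times\cB\subset\cC$. For every $(a,b)\in\cC$ there is $(a',b')\in\cA\times\cB$ with $a'\leq a$ and $b'\geq b$. Consequently,
\begin{equation}\label{reduce}
\lP_\cE(A)=\beta\lP(A)+(1-\beta)J_*,\qquad J_*:=\min_\cC J=\min_{\cA\times\cB}J.
\end{equation}
\end{lemma}

\begin{proof}
Notice that $\lP(A\cup E_S)=1-v([m]\setminus S)$. So an ordering of the atoms that lists those in $A$ first produces a vertex of $\cC$ made of a marginal vector of $u$ and a marginal vector of $v$. Every such pair arises, which proves the inclusion.

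Given any ordering, move the atoms in $A$ to the front, keeping the relative order within $A$ and within $A^c$. Atoms in $A$ can only lose predecessors, and the others can only gain them. By convexity of $\lP$, the marginal vector changes so that no $a_j$ increases and no $b_j$ decreases. This proves the second claim for vertices, and convex combinations give the general case.

Finally, $J$ is nondecreasing in $a$ and nonincreasing in $b$, and $a([m])=\lP(A)$ on $\cA$. This gives \eqref{reduce}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Since $J$ is concave in $a$, we have $J_*=\min_\sigma\min_{b\in\cB}J(a^\sigma,b)$. Fix $a=a^\sigma$. For each $j$,
$$\frac{q_ja_j}{a_j+b_j}=\max_{w_j\geq0}\big\{2\sqrt{q_ja_jw_j}-w_j(a_j+b_j)\big\}.$$
The expression in braces is concave in $w_j$ and affine in $b_j$, and $\cB$ is compact. Put $G_\lambda(S)=\sum_{j\in S}(\sqrt{q_ja_j/\lambda}-a_j)-v(S)$. The minimax theorem and (B1) give
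\begin{align*}
\min_{b\in\cB}J(a,b)&=\sup_{w\geq0}\Big\{\sum_j\big(2\sqrt{q_ja_jw_j}-a_jw_j\big)-\max_{b\in\cB}w\cdot b\Big\}\\
&=\sup_{w\geq0}\int_0^\infty G_\lambda(\{j:w_j>\lambda\})\,d\lambda .
\end{align*}
It remains to find $w$ whose level sets maximize $G_\lambda$ for almost every $\lambda$. As $G_\lambda$ is supermodular, it has a smallest maximizer $S_\lambda$. For $\lambda<\lambda'$, write $S=S_\lambda$ and $S'=S_{\lambda'}$. Then
$$G_{\lambda'}(S\cap S')-G_{\lambda'}(S')\geq G_\lambda(S\cap S')-G_\lambda(S')\geq G_\lambda(S)-G_\lambda(S\cup S')\geq0,$$
so $S'\subset S$. Also $S_\lambda=\emptyset$ for large $\lambda$, because $a(T)+v(T)\geq\min_jp_j>0$ for nonempty $T$. Hence $w_j=\sup\{\lambda:j\in S_\lambda\}$, with $\sup\emptyset=0$, has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equality}]
On $\cA\times\cB$, the minimum $u_j$ of $a_j$ and the maximum $v_j$ of $b_j$ are attained together. So $p_j\leq u_j+v_j$, and $c_j:=\lP^B(A\mid E_j)=u_j/(u_j+v_j)$. By \eqref{reduce},
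$$\lP_\cE(A)-L(A)=\beta\Big[\lP(A)-\sum_jc_jp_j\Big]+(1-\beta)\Big[J_*-\sum_jq_jc_j\Big].$$
We have $\sum_jc_jp_j\leq\sum_ju_j\leq\lP(A)$, and $c_jp_j=u_j$ whenever $j\notin M$. So the first bracket is nonnegative, and it vanishes exactly under the additional conditions in (b).

The second bracket is also nonnegative. By the positivity assumptions, it vanishes exactly when some $(a,b)\in\cA\times\cB$ has $a_j=u_j$ and $b_j=v_j$ for all $j\in M$. Since $\min_\cA a(M)=u(M)$ and $\max_\cB b(M)=v(M)$, this is the condition in (a).

If $\beta>0$, equality at $A=\Omega$ forces $\sum_jp_j=1$, that is, $R=1$. Conversely, if $R=1$, then $a_j+b_j=p_j$ throughout $\cA\times\cB$. Both factors are then single points, and both brackets vanish.

Concerning Remark \ref{extreme}, the priors with $P_\cE(A)=L(A)$ are those at which the valid linear inequalities $P(A\cap E_j)\geq c_jP(E_j)$ and $\beta c_jP(E_j)\geq\beta c_jp_j$ are all tight. They form a face of the core, which contains an extreme point if it is nonempty.
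\end{proof}

The next lemma splits the passage from one prior to another into moves that can each be made alone. We write $x_+$ for the positive part of $x$.

\begin{lemma}\label{exchange}
Let $x,x^*\in B(F)$, and let $z^1,\dots,z^m\geq0$ sum to $(x^*-x)_+$. Then there are $y^1,\dots,y^m\geq0$ that sum to $(x-x^*)_+$ and satisfy $x-y^j+z^j\in B(F)$ for every $j$.
\end{lemma}

\begin{proof}
Let $d=(x-x^*)_+$ and $Y_j=\{y:0\leq y\leq d,\ x-y+z^j\in B(F)\}$. We have $x-d+z^j\leq x^*$ and $x\leq x+z^j$. So (B2) applies to the box $[x-d+z^j,\,x+z^j]$. It shows that $Y_j$ is a base polytope, and that
$$\min_{y\in Y_j}y(S)=\max_T\{z^j(T)-\Gamma(T)\},\qquad \Gamma(T):=F(T)-x(T)+d(T\setminus S).$$
Fix $S$. The function $\Gamma$ is nonnegative and submodular, hence subadditive. Let $T_j$ attain the maximum above, and let $T=\bigcup_jT_j$. Since $\sum_jz^j=x^*-x+d$,
$$\sum_j\min_{y\in Y_j}y(S)\leq(x^*-x+d)(T)-\Gamma(T)=x^*(T)-F(T)+d(T\cap S)\leq d(S).$$
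Each $y\in Y_j$ has total $z^j(V)$, and these totals add up to $d(V)$. The base polytope $Y_1+\dots+Y_m$ is described by its total and by its lower bounds on subsets. Therefore it contains $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{algo}(a) and (c)]
We treat the two cases together. Let $V$ be the set of atoms, and $V_j$ the set of those in $E_j$. In case (a) put $f=\one_A$. In both cases write $J(P)=\sum_jq_j\mathbb E_P(f\mid E_j)$, let $P^*$ minimize $J$ on $\cC$, and put $J_*=J(P^*)$. Let $\rho$ be the claimed factor. By \eqref{reduce}, it suffices to find $P\in\cC$ with $J(P)\leq\rho J_*$. We use the following parameters, of which $\alpha$ is a weight function on $V$.
$$\begin{array}{c|cccccc}
&\alpha&h_0&r^+&r^-&\theta&\bar h\\ \hline
\text{(a)}&\one_A+3\cdot\one_{A^c}&16/3&1&1/3&3/2&16/3+\ln(3R)\\
\text{(c)}&1&1&1/2&1/4&2&1+\ln R
\end{array}$$

\emph{Step 1: the potential.} Let $h(s)=h_0+\ln s$ for $s\geq1$, and $h(s)=h_0-1+s$ for $0\leq s\leq1$. This function is nonnegative, increasing and concave, so $\chi(s):=h(s)/s$ is nonincreasing. For $x\in\mathbb R^V$ with $x\geq0$, put
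$$W_j(x)=\frac1{p_j}\sum_{i\in V_j}\alpha_ix_i,\qquad N_j(x)=\frac1{p_j}\sum_{i\in V_j}\alpha_if_ix_i,\qquad \mu_j(x)=\frac{N_j(x)}{W_j(x)},$$
$$\Psi(x)=\sum_jq_j\,\mu_j(x)\,h(W_j(x))=\sum_jq_j\,N_j(x)\,\chi(W_j(x)).$$
When $W_j(x)=0$, we set $\mu_j(x)$ and the $j$-th term to $0$. Since $\chi$ is nonincreasing, $\Psi(x+z)\leq\Psi(x)+\Psi(z)$. On $\cC$ we have $W_j\geq1$ and $1\leq h(W_j)\leq\bar h\leq\rho$, and hence
\begin{equation}\label{compare}
J/3\leq\Psi\leq\rho J .
\end{equation}

\emph{Step 2: removing mass.} Fix $P\in\cC$. In case (a), let $H$ be the set of atoms in $A$. In case (c), let $H=\bigcup_j\{i\in V_j:f_i\geq\mu_j(P)\}$. Let $r$ equal $r^+$ on $H$ and $r^-$ elsewhere, and let $rP$ be the coordinatewise product. We construct a linear functional $\ell$ such that
\begin{equation}\label{removal}
\Psi(P-y)\leq\Psi(P)-\ell(y)\quad\text{for }0\leq y\leq rP,\qquad
\ell(rP)\geq\begin{cases}J(P)&\text{in case (a)},\\ J(P)/4&\text{in case (c)}.\end{cases}
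\end{equation}
Fix $j$. Write $W=W_j(P)$, $\mu=\mu_j(P)$, $t=W_j(y)$, and
$$t^+=W_j\big((f-\mu)_+\,y\big),\qquad t^-=W_j\big((\mu-f)_+\,y\big).$$
Define $\ell_j(y)=\mu t/W+\chi(W)(t^+-\theta t^-)$ and $\ell=\sum_jq_j\ell_j$. For $t<W$,
\begin{equation}\label{identity}
N_j(P-y)\,\chi(W-t)=\mu\,h(W-t)-\chi(W-t)(t^+-t^-).
\end{equation}
By concavity, $h(W-t)\leq h(W)-t/W$. If $t^+\geq t^-$, we use $\chi(W-t)\geq\chi(W)$.

If $t^+<t^-$, we claim that $W-t\geq W/\theta$, so that $\chi(W-t)\leq\theta\chi(W)$. In case (c) this follows from $y\leq P/2$. In case (a), let $y_a$ and $y_b$ be the amounts removed from $a_j$ and $b_j$. Then $t^+<t^-$ reads $y_ab_j<y_ba_j$. Together with $y_b\leq b_j/3$ this gives $y_a<a_j/3$, and so $t\leq W/3$.

Whatever the sign of $t^+-t^-$, it follows that \eqref{identity} is at most $\mu h(W)-\ell_j(y)$. The remaining case $t=W$ arises only in (a) with $b_j=0$, and there $\mu h(W)-\ell_j(y)=h(W)-1\geq0$. This proves the first part of \eqref{removal}.

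Now take $y=rP$. Then $t^\pm=r^\pm\Delta$, where $\Delta:=W_j((f-\mu)_+P)=W_j((\mu-f)_+P)$. In case (c), $r^+=\theta r^-$ and $t\geq W/4$, so $\ell_j(rP)\geq\mu/4$. In case (a), $\Delta=W\mu(1-\mu)$ and $t/W=\mu+(1-\mu)/3$. Using $h(W)\geq16/3$ and the convexity of $s\mapsto1/s$, we get
$$\ell_j(rP)\geq\mu\big[\mu+3(1-\mu)\big]\geq\frac{\mu}{\mu+(1-\mu)/3}=P(A\mid E_j).$$
This proves \eqref{removal}.

\emph{Step 3: moves.} A \emph{move at $j$} is a pair $(y,z)$ such that $0\leq y\leq rP$, $z\geq0$ is supported on $V_j$, and $P-y+z\in\cC$. Its \emph{gain} is $\ell(y)-\bar h\,q_j\mu_j(z)$. Since $z\leq P-y+z$, we have $h(W_j(z))\leq\bar h$. By \eqref{removal} and subadditivity, a move lowers $\Psi$ by at least its gain.

Apply Lemma \ref{exchange} to $P$ and $P^*$, splitting $(P^*-P)_+$ according to the blocks $V_j$. Add $\min(P,P^*)\one_{V_j}$ to both members of the $j$-th pair. We obtain $\hat y^j\geq0$ with
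$$\sum_j\hat y^j=P,\qquad P-\hat y^j+P^*\one_{V_j}\in\cC .$$
The box with lower corner $P-\hat y^j\one_H$ and upper corner $P-\hat y^j\one_H+P^*\one_{V_j}$ satisfies the hypothesis of (B2). So $P-\hat y^j\one_H+\hat z^j\in\cC$ for some $0\leq\hat z^j\leq P^*\one_{V_j}$. Mix these two points of $\cC$ and $P$ itself with weights $r^-$, $r^+-r^-$ and $1-r^+$. The result is a move $(y^j,z^j)$ at $j$ with
$$y^j=r\hat y^j,\qquad r^-P^*\one_{V_j}\leq z^j\leq r^+P^*\one_{V_j}.$$
In case (a), the weight $3$ on $A^c$ compensates for $r^-=1/3$, so $\mu_j(z^j)\leq P^*(A\mid E_j)$. In case (c), $\mu_j(z^j)\leq2\,\mathbb E_{P^*}(f\mid E_j)$. As $\sum_jy^j=rP$, the gains of these $m$ moves add up to at least
$$J(P)-\bar hJ_*\ \text{ in case (a)},\qquad J(P)/4-2\bar hJ_*\ \text{ in case (c)}.$$
In case (a), $\bar h\leq\rho-\frac12$. In case (c), $\bar h=\rho/9$ and $\rho\geq9$. So if $J(P)>\rho J_*$, the total gain is at least $J(P)/(4\rho)$ in both cases. Some move then has gain at least $4\delta$, where $\delta:=J(P)/(16\rho m)$.

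\emph{Step 4: the procedure.} Start from a vertex $P_0$ minimizing $\sum_jq_j\mathbb E_P(f\one_{E_j})/\uP(E_j)$. As in \eqref{choquet}, $J(P_0)\leq RJ_*$. Stop if $J(P_0)=0$.

At the current point $P$, for each $j$ and each integer $0\leq i\leq\lceil32\rho^2m\rceil$, maximize $\ell(y)-i\delta$ over the moves at $j$ that satisfy
$$\bar h\,q_jN_j(z)\leq i\delta\,W_j(z).$$
Each of these problems is a linear program, and its value is a lower bound for the gain of its solution. It can be solved in polynomial time, because separation over $\cC$ is submodular minimization \cite{gls}. The moves of Step 3 have $\bar hq_j\mu_j(z^j)\leq2\rho J(P)=32\rho^2m\delta$. So if $J(P)>\rho J_*$, one of the programs has value at least $3\delta$. Make the best move found if its value is at least $2\delta$, and stop otherwise. On stopping, $J(P)\leq\rho J_*$.

To keep bit lengths bounded, we replace logarithms by rational approximations. We also round each new point to a fixed grid $(ZG)^{-1}\mathbb Z^V$, with $G$ an integer. The rounding can be done inside $\cC$: by (B2), the smallest grid box around the point meets $\cC$ in a base polytope whose vertices lie on the grid. Both $1/\delta\leq16\rho mR/J(P_0)$ and the Lipschitz constant of $\Psi$ on $\cC$ are at most exponential in a polynomial of the input size. So polynomially many bits make the error in the gain, and the change in $\Psi$ due to rounding, at most $\delta/2$ each.

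Every iteration then lowers $\Psi$ by at least $\delta\geq\Psi(P)/(16\rho^2m)$. By \eqref{compare}, there are $O(\rho^2m\ln(3\rho R))$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{algo}(b)]
We may assume $R>1$. Apply Lemma \ref{decouple} to $A^c$. It gives base polytopes $\cA'$ and $\cB'$ with $\cA'\times\cB'\subset\cC$ and
$$\uP_\cE(A)=\beta\uP(A)+(1-\beta)J^*,\qquad J^*:=\max_{\cA'\times\cB'}J=J(a^*,b^*).$$
Fix rational $K>0$ and $\eta\in(0,1]$, and put $D=K+R$. For $(a,b)\in\cA'\times\cB'$, let
$$s_j=\min(a_j/p_j,K),\qquad d_j=K+b_j/p_j\in[K,D].$$
Primes and stars on $s_j$ and $d_j$ refer to the corresponding points. The function
$$\kappa(d)=\int_0^1\frac{dt}{(1-t)d+tD}=\frac{\ln(D/d)}{D-d}$$
is convex and decreasing. Differentiating $(D-d)\kappa(d)$ gives
\begin{equation}\label{ode}
\kappa(d)+(D-d)|\kappa'(d)|=1/d .
\end{equation}
Let $\Phi=\sum_jq_js_j\kappa(d_j)$ and $U=\sum_jq_js_j/d_j$. Then $\Phi\leq U\leq J$.

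\emph{Step 1: the potential controls $J$.} Suppose $a_j\leq Kp_j$, and put $e=(a_j+b_j)/p_j\in[1,R]$. The integral form of $\kappa$ shows that $e\,\kappa(K+e)$ increases with $e$. Hence
$$s_j\kappa(d_j)\geq\frac{a_j}{a_j+b_j}\,e\,\kappa(K+e)\geq\frac{a_j}{a_j+b_j}\,\kappa(K+1).$$
If instead $a_j>Kp_j$, then $s_j\kappa(d_j)\geq K/D$. Therefore
\begin{equation}\label{rhoK}
J\leq\rho_K\Phi,\qquad\rho_K:=\max\bigg\{\frac{R-1}{\ln\frac{R+K}{1+K}},\ \frac{R+K}{K}\bigg\}.
\end{equation}
Under the hypothesis of Remark \ref{rare}, the second entry can be dropped.

\emph{Step 2: moves.} A \emph{move at $j$} from $(a,b)$ is a point $(a',b')\in\cA'\times\cB'$ with $a_i'\leq a_i$ and $b_i'\geq b_i$ for all $i\neq j$. Its \emph{gain} is
$$q_j\big[s_j'\kappa(d_j')-s_j\kappa(d_j)\big]-\sum_{i\neq j}q_i\big[(s_i-s_i')\kappa(d_i)+s_i|\kappa'(d_i)|(d_i'-d_i)\big].$$
As $\kappa$ is convex and decreasing, a move raises $\Phi$ by at least its gain.

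Apply Lemma \ref{exchange} to $a,a^*\in\cA'$ and to $-b,-b^*\in-\cB'$, splitting the positive parts into single coordinates. Notice that $y^j=0$ whenever $z^j=0$. We obtain a move at each $j$, with $a_j'=\max(a_j,a_j^*)$ and $b_j'=\min(b_j,b_j^*)$.

Over the moves at all $j\neq i$, the decreases of $a_i$ add up to $(a_i-a_i^*)_+$. By concavity of $\min(\cdot,K)$, the decreases of $s_i$ add up to at most $(s_i-s_i^*)_+$. The increases of $d_i$ add up to $(d_i^*-d_i)_+\leq D-d_i$. So the coefficient of $q_i$ in the total gain is at least
\begin{align*}
&\max(s_i,s_i^*)\,\kappa\big(\min(d_i,d_i^*)\big)-(s_i-s_i^*)_+\,\kappa(d_i)-s_i\big[\kappa(d_i)+(D-d_i)|\kappa'(d_i)|\big]\\
&\qquad\geq s_i^*\kappa(d_i^*)-s_i/d_i ,
\end{align*}
by \eqref{ode}. The gains of the $m$ moves thus add up to at least $\Phi(a^*,b^*)-U(a,b)$.

\emph{Step 3: the procedure.} Let $\Phi_0$ be the largest value that a single term $q_js_j\kappa(d_j)$ takes on $\cA'\times\cB'$. It is found by maximizing $a_j$ and minimizing $b_j$ for each $j$. If $\Phi_0=0$, then $J^*=0$. Otherwise start from a point attaining $\Phi_0$, and put $\delta=\eta\Phi_0/(4m)$.

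For each $j$, let $\hat d$ run through a geometric grid of $[K,D]$ with ratio $1+\eta/(4m)$, with $D$ included. Impose $d_j'\leq\hat d$, and replace $\kappa(d_j')$ by $\kappa(\hat d)$ in the gain. Since $\kappa(\lambda d)\geq\kappa(d)/\lambda$ for $\lambda\geq1$, this loses at most $\delta$ for a suitable $\hat d$. All the $s_i'$ have nonnegative coefficients in the modified gain, so maximizing it is a linear program.

Make the best move found if its value is at least $2\delta$, and stop otherwise. Round as in the previous proof. Each iteration raises $\Phi$ by at least $\delta$, and $\Phi\leq m\Phi_0$, so there are at most $4m^2/\eta$ iterations. On stopping, every move has gain below $4\delta$. By Step 2,
$$\Phi(a^*,b^*)\leq U(a,b)+\eta\Phi_0\leq(1+\eta)J(a,b).$$
With \eqref{rhoK}, this gives $J(a,b)\leq J^*\leq(1+\eta)\rho_KJ(a,b)$. Take a positive integer $K$ within $2$ of $\ln R$, and $\eta=1/K$. Then $(1+\eta)\rho_K=(1+o(1))R/\ln R$.
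\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}]
Fix rationals $R_0\in(1,R)$ and $\tau\in(0,1)$, and put $n=m-1$. Choose $c_0\in(0,\frac12)$ with $c_0\ln(1/\tau)\leq8^{-1/\tau}$. Let $k=\lfloor c_0n\rfloor$ and $k_0=\lfloor\tau k\rfloor$.

\emph{Step 1: set functions that are hard to tell apart.} Let $g_i=(1-1/k)^i$. Put $\tilde g_i=g_i$ for $i\leq k_0$, and $\tilde g_i=g_{k_0}(1-(i-k_0)/k)$ for $k_0\leq i\leq k_0+k$. Both sequences are nonnegative, nonincreasing and convex, and $\tilde g_i\leq g_i$. For $T\subset[n]$ with $|T|=k_0+k$, define on subsets of $[n]$
$$F_0(S)=k\min\{1-g_{|S|},\,1-\tau\},\qquad F_T(S)=k\min\{1-g_{|S\setminus T|}\,\tilde g_{|S\cap T|},\,1-\tau\}.$$
Before the minimum is taken, each increment is a product of nonnegative factors that do not increase with $S$. Truncation preserves monotonicity and submodularity. So $F_0$ and $F_T$ are submodular, with increments in $[0,1]$, and
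$$F_0([n])=F_T([n])=F_T(T)=k(1-\tau).$$

The two functions agree at $S$ if $|S\cap T|\leq k_0$. They also agree if $|S|\geq k\ln(1/\tau)$, for then both equal $k(1-\tau)$. So, for fixed $S$ and uniformly random $T$,
\begin{equation}\label{hide}
\Pr\big(F_T(S)\neq F_0(S)\big)\leq\binom{k_0+k}{k_0+1}\Big(\frac{k\ln(1/\tau)}{n}\Big)^{k_0+1}\leq4^k8^{-k}=2^{-k}.
\end{equation}

Every vertex $x$ of $B(F_0)$ is a permutation of the sequence $g_0,g_1,\dots$, cut off when its sum reaches $k(1-\tau)$ and padded with zeros. Since $g_i=k(g_i-g_{i+1})$, Riemann sums give
\begin{equation}\label{riemann}
\sum_jx_j\,\phi(x_j)=k\int_\tau^1\phi(t)\,dt+o(k)
\end{equation}
for every continuous $\phi$ on $[0,1]$. In contrast, let $x^T$ be a marginal vector of $F_T$ for an ordering that lists $T$ first. It is supported on $T$, and all its nonzero entries, except perhaps the last, are at least $g_{k_0}\geq1-\tau$.

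\emph{Step 2: the priors.} Let $\Omega=[m]\times\{0,1\}$, $E_j=\{j\}\times\{0,1\}$, $A=[m]\times\{1\}$ and $\epsilon=1/n$. For $F=F_0$ or $F=F_T$, we describe the core up to a normalizing constant that does not depend on $F$. For $j\leq n$, and with $x,x'$ ranging independently over $B(F)$, put
\begin{align*}
\text{for (a):}\qquad&a_j=\epsilon+(R_0-1)x_j,&&b_j=1;\\
\text{for (b):}\qquad&a_j=\epsilon(\epsilon+x_j),&&b_j=R_0-(R_0-1)x_j'.
\end{align*}
In both cases $a_m=1$ and $b_m=G$. By (B1), these sets are cores of convex lower probabilities. For large $m$ their ambiguity ratio is at most $R$. One evaluation of $\lP$ is determined by at most two values of $F$, and the same denominator $Z$ serves for all $F$.

As $G\to\infty$, both $\uP(A)$ and $P(A\mid E_m)$ tend to $0$. So for large $G$, the number $P_\cE(A)$ is within an arbitrarily small relative error of $(1-\beta)\Sigma/m$, where $\Sigma:=\sum_{j\leq n}P(A\mid E_j)$. It suffices to compare the extreme values of $\Sigma$.

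In case (a),
$$\Sigma=\sum_j\frac{(R_0-1)x_j}{1+(R_0-1)x_j}+O(1).$$
The sum is concave in $x$, so its minimum is attained at a vertex. By \eqref{riemann}, for $F_0$ we get $\min\Sigma=k\ln\frac{R_0}{1+(R_0-1)\tau}+o(k)$. For $F_T$, the vertex $x^T$ gives $\min\Sigma\leq(1+\tau)k\,\frac{R_0-1}{R_0}+O(1)$. The ratio of the two lower posteriors is therefore at least
$$\frac{R_0}{(1+\tau)(R_0-1)}\,\ln\frac{R_0}{1+(R_0-1)\tau}-o(1).$$

In case (b),
$$\frac\Sigma\epsilon=(1+o(1))\sum_j\frac{x_j}{R_0-(R_0-1)x_j'}+O(1).$$
The sum is linear in $x$ and convex in $x'$, so its maximum is attained at a pair of vertices. For $F_0$, the rearrangement inequality lets us take $x=x'$, and \eqref{riemann} bounds the maximum by $k\,\frac{\ln R_0}{R_0-1}+o(k)$. For $F_T$, the choice $x=x'=x^T$ gives at least $\frac{k(1-\tau)-1}{1+(R_0-1)\tau}$. The ratio of the two upper posteriors is therefore at least
$$\frac{1-\tau}{1+(R_0-1)\tau}\cdot\frac{R_0-1}{\ln R_0}-o(1).$$

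Take $\tau$ small and $R_0$ close to $R$. For large $m$, the two ratios then exceed the factors in the statement, so no output is correct for both $F_0$ and $F_T$. Only extreme points of the core were used for $F_T$, so this is also true under the other reading in Remark \ref{extreme}.

\emph{Step 3: conclusion.} Run a procedure making at most $2^k/8$ evaluations on the prior built from $F_0$. By \eqref{hide} and averaging, there is $T$ such that, with probability at least $3/4$, all the answers it receives are also correct for $F_T$. If it succeeded with probability $2/3$ on both priors, its output would be correct for both with probability at least $1-\frac13-\frac13-\frac14>0$. This is a contradiction, so any $c\in(0,c_0)$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{np}]
Let nonempty sets $S_1,\dots,S_n$ cover a finite universe, and let $t^*$ be the size of a smallest subcover. Take $m=n+1$, and $\Omega$, $\cE$, $A$ and $\Sigma$ as in the previous proof. Before normalization, give mass $1$ to each $\{(j,0)\}$ with $j\leq n$. For each element $e$ of the universe, add mass $H$ to the focal set $\{(j,1):e\in S_j\}$. The two points of $E_m$ receive singleton masses, to be chosen below. All priors in the core then give $A$ the same probability.

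The sum $\Sigma$ is concave on the core. So it is minimized by a prior that sends the mass of each element to a single cell. The cells used form a subcover, and each of them contributes between $H/(H+1)$ and $1$ to $\Sigma$. Hence
\begin{equation}\label{cover}
\frac{H}{H+1}\,t^*\leq\min\Sigma\leq t^* .
\end{equation}

(a) Trevisan \cite{trevisan} shows that, for sets of size at most a large constant $D$, the number $t^*$ cannot be approximated in polynomial time within a factor $\ln D-O(\ln\ln D)$ unless $\mathrm P=\mathrm{NP}$. Take $H=\lceil\ln R\rceil$ and $D=\lfloor(R-1)/H\rfloor$. The ambiguity ratio is then at most $1+DH\leq R$. Give mass $0$ to $\{(m,1)\}$, and give $\{(m,0)\}$ enough mass to make $P(A)\leq(1-\beta)/(mH)$. By \eqref{cover}, $m\lP_\cE(A)/(1-\beta)=(1+O(1/H))\,t^*$. As $\ln D=\ln R-O(\ln\ln R)$, the claim follows.

(b) Deciding whether $t^*\leq t$, for a given $1\leq t<n$, is NP-hard. Put $s=(t+\frac12)/n$ and $H=4n^2$. Choose the masses in $E_m$ so that $P(A\mid E_m)=s$, and so large that $|P(A)-s|<1/(4m)$. Notice that $J(P)-s=(\Sigma-t-\frac12)/m$.

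By \eqref{cover}, $\min J\leq s-1/(2m)$ if $t^*\leq t$, and $\min J\geq s+1/(4m)$ otherwise. Splitting the mass of every element evenly gives $\Sigma\geq n-\frac14$, so $\max J\geq s+1/(4m)$ in either case. Since $P_\cE(A)-P(A)=(1-\beta)(J(P)-P(A))$, we have strict dilation if $t^*\leq t$, and sure loss otherwise.
\end{proof}

\end{document}
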